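# A corrected Bethe formula for the volume of locally tree-like flux polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the polytope cut out of a box by a system of linear equations, such as the space of stationary fluxes of a metabolic network. We assume that the equations are independent, that no variable is constant on the polytope, and that the factor graph is locally tree-like after a few equations are removed. Coefficients and bounds are otherwise arbitrary, and hubs are allowed. We prove that, up to an error sublinear in the number of variables, the log-volume equals the largest Bethe entropy of a solution of the cavity equations plus an explicit correction: half the logarithm of the ratio of a Bethe permanent to a determinant. The correction can be extensive. It is negligible for random polytopes with bounded degrees, independent coefficients of order one with bounded densities, a uniform surplus of variables over equations, and a feasible point well inside a box of bounded side. The single-site marginals are asymptotically exact on average under a Gaussian weight of any fixed strength, and can be wrong without it.

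## I. Introduction

The solutions of $M$ linear equations in $N$ bounded unknowns,

$$
h_\mu(x)\equiv\sum_{i=1}^N\xi_i^\mu x_i-\gamma^\mu=0,\quad \mu=1,\dots,M,\qquad x_i\in D_i=[x_i^{\min},x_i^{\max}],\tag{1}
$$

form a polytope. In Flux Balance Analysis [1], $\xi$ is the stoichiometric matrix, $x_i$ is the rate of reaction $i$, and the volume of the polytope measures the metabolic freedom of the cell. Systems of inequalities, such as von Neumann's growth model, take the same form once each inequality is given a slack variable.

Braunstein, Mulet and Pagnani [2] proposed to compute this volume and the flux marginals by the cavity method. A replica treatment of a related model appears in [3]. Font-Clos, Massucci and Pérez Castillo [4] then developed a weighted algorithm that solves the cavity equations without parametrising the messages. The cavity equations rest on the expectation that a factor graph with few short loops behaves like a tree.

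Three features of (1) put this expectation in doubt. The constraints are exact, so correlations cross a linear pathway undamped. A few metabolites take part in very many reactions. Finally, fluxes span many orders of magnitude, so the polytope can be extremely thin. Indeed, we shall see that changing a single bound can change the volume by a factor $e^{cN}$, and that the Bethe volume $V_B$ can be wrong by such a factor on a graph whose only loop has length of order $N$.

Our main result identifies the error. For independent equations that leave no flux constant, on locally tree-like graphs with hubs allowed,

$$
\log V=\log V_B+\frac12\log\frac{\operatorname{per}_B(\xi_w\circ\xi_w)}{\det(\xi_w\xi_w^T)}+o(N).
$$

Here $\xi_w$ is $\xi$ with its columns rescaled at the analytic centre, $\circ$ is the entrywise product, and $\operatorname{per}_B$ is the Bethe permanent. Nothing is assumed about the sizes of the coefficients or of the bounds. The correction is obtained from two concave maximisations and one determinant.

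Section II fixes the setting and section III states the results. In section IV we compare a network with its finite covers, and in section V we deduce the theorems. Section VI contains three toy examples, and section VII lists what remains open. The volume of large covers and an estimate on singular values are derived in the appendices.

## II. Model Definitions

Let $D=\prod_iD_i$ and let $\mathcal P$ be the solution set of (1). The factor graph joins $\mu$ to $i$ when $\xi_i^\mu\ne0$. We write $\partial$ for neighbourhoods and put $d_i=|\partial i|$.

A system is **reduced** if $\xi$ has rank $M$ and every coordinate takes more than one value on $\mathcal P$. Any feasible system becomes reduced when constant fluxes are substituted and redundant equations are dropped. Its volume is

$$
V=\int_Ddx\prod_\mu\delta(h_\mu(x))=\frac{|\mathcal P|}{\sqrt{\det\xi\xi^T}},\tag{2}
$$

where $|\mathcal P|$ is the Euclidean volume of $\mathcal P$ in its own dimension.

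We call a matching *complete* if it covers all factor nodes. In a reduced system every nonempty set $A$ of equations has $|\partial A|>|A|$, since otherwise they would be dependent or would fix their variables. By Hall's theorem, **each variable is avoided by some complete matching**.

A sequence of systems with $N\to\infty$ is **tree-like** if for every $\epsilon>0$ there is a $\Delta$ with the following property. For every $g$ and all large $N$, one can delete at most $\epsilon N$ factor nodes so that the remaining graph has degrees at most $\Delta$ and girth at least $g$. Poissonian graphs satisfy this with high probability. So do configuration models with bounded variable degrees, whatever the factor degrees.

The *analytic centre* $x^*$ maximises $\prod_i(x_i-x_i^{\min})(x_i^{\max}-x_i)$ on $\mathcal P$. Let $w_i>0$ be the distance from $x_i^*$ to the nearer end of $D_i$, and put $\xi_w=\xi\operatorname{diag}(w)$. We refer to the coordinates $(x_i-x_i^*)/w_i$ as **natural units**.

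Finally, a sequence is **round** if, for some constant $K$, all $D_i$ have length at most $K$ and some point of $\mathcal P$ is at distance at least $1/K$ from every bound.

## III. Cavity equations, volume and single-site marginals

The cavity equations for (1) are, for $x_i\in D_i$,

$$
P_i^{(\nu)}(x_i)\propto\prod_{\mu\in\partial i\setminus\nu}m_\mu^{(i)}(x_i),\qquad
m_\mu^{(i)}(x_i)\propto\int dx_{\partial\mu\setminus i}\,\delta(h_\mu)\prod_{j\in\partial\mu\setminus i}P_j^{(\mu)}(x_j).\tag{3}
$$

A family of *beliefs* $b$ consists of probability measures $b_\mu=\rho_\mu\,\delta(h_\mu)\,dx_{\partial\mu}$ and densities $b_i$ on $D_i$, such that $b_i$ is the marginal of $b_\mu$ for every $\mu\in\partial i$. We require the entropies $H_\mu=-\mathbb E_{b_\mu}\log\rho_\mu$ and $H(b_i)=-\int b_i\log b_i$ to be finite. The Bethe entropy and the Bethe volume are

$$
\Phi(b)=\sum_\mu H_\mu-\sum_i(d_i-1)H(b_i),\qquad \log V_B=\sup_b\Phi(b).\tag{4}
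$$

The beliefs of a solution of (3) are $b_i\propto\prod_\mu m_\mu^{(i)}$ and $b_\mu\propto\delta(h_\mu)\prod_iP_i^{(\mu)}$. The ratio $V/V_B$ is unchanged when variables are shifted or rescaled, or equations are rescaled.

To define the correction, take weights $p_e\ge0$ on the edges, with $p_v=\sum_{e\ni v}p_e\le1$ at every node $v$, and set

$$
\Psi(p)=\sum_{e=(\mu,i)}\Big[p_e\log\frac{(\xi_i^\mu)^2}{p_e}+(1-p_e)\log(1-p_e)\Big]-\sum_v(1-p_v)\log(1-p_v).
$$

This function is concave [5,6]. Its maximum subject to $p_\mu=1$ for all $\mu$ is $\log\operatorname{per}_B(\xi\circ\xi)$. We put

$$
\mathcal L(\xi)=\frac12\log\frac{\operatorname{per}_B(\xi\circ\xi)}{\det\xi\xi^T},\tag{5}
$$

which is invariant under rescaling of the rows.

**Theorem 1.** *(a) For every reduced system, the supremum in (4) is attained by the beliefs of a solution of (3) with log-concave messages.*

*(b) For every tree-like sequence of reduced systems,*

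$$
\log V=\log V_B+\mathcal L(\xi_w)+o(N).\tag{6}
$$

*Given the graphs, the error is uniform in the coefficients, in $\gamma$ and in the bounds. If the sequence is round, (6) also holds with $\mathcal L(\xi)$ in place of $\mathcal L(\xi_w)$.*

The next result gives conditions under which the cavity method needs no correction.

**Theorem 2.** *Consider a tree-like sequence with bounded degrees whose nonzero coefficients satisfy $1/K\le|\xi_i^\mu|\le K$. Assume that, for a fixed $c>0$, every set $A$ of equations has $|\partial A|\ge(1+c)|A|$. Suppose that either*

*(i) the nonzero coefficients are independent, with densities at most $K$, or*

*(ii) all eigenvalues of $\xi\xi^T$ are at least $1/K$.*

*Then $\mathcal L(\xi)=o(N)$. Hence $\log V=\log V_B+o(N)$ if the systems are reduced and round. In case (i) both statements hold in probability.*

The condition on $|\partial A|$ holds, for instance, if each reaction involves at most $d$ metabolites and each metabolite takes part in more than $d$ reactions.

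For marginals we use the distance $\mathrm d(P,b)=\sup|\int f\,dP-\int f\,db|$, over functions with $|f|,|f'|,|f''|\le1$. It metrises weak convergence.

**Theorem 3.** *Write a tree-like sequence of reduced systems in natural units and fix $\lambda>0$. Let $P_i$ be the marginals of the measure proportional to $e^{-\lambda|x|^2/2}$ on $\mathcal P$. Let $b$ maximise $\Phi(b)-\frac\lambda2\sum_i\mathbb E_{b_i}x_i^2$. Then $\sum_i\mathrm d(P_i,b_i)=o(N)$. A maximiser is given by a log-concave solution of (3) with the factor $e^{-\lambda x_i^2/2}$ inserted in $P_i^{(\nu)}$ and in $b_i$.*

## IV. A comparison between a network and its lifts

The closest rigorous work is of two kinds. The first applies to every matrix. Barvinok and Rudelson [7] estimate the volume from the analytic centre and a determinant, within a factor $C^M$. This leaves an extensive error when $M$ is of order $N$.

The second kind verifies the cavity method in particular models. Gamarnik and Ramanan [8] do so for the polytope $x_i\ge0$, $x_i+x_j\le1$ on regular graphs of large girth. Biswas, Chen and Sen [9] treat diluted models with a quadratic Hamiltonian, and general ones at high temperature or on subcritical graphs. In these models the free energy is determined by the local structure of the network. For (1) it is not, so we compare the network directly with its covers, which share its global linear relations.

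The link between covers and the Bethe approximation is due to Vontobel [10], and Lelarge [6] used covers of large girth to study permanents. Determinants as loop corrections are familiar from Gaussian models (see [11]). Lemma 1 below combines the scaling of [12] with an argument of Lück [13]. The relation between rank and matchings on tree-like graphs goes back to [14].

We use the following standard facts.

* Marginals of log-concave functions are log-concave (Prékopa's theorem).
* Under a density $e^{-W}$ with $W$ strongly convex of modulus $1/K$, a 1-Lipschitz function has variance at most $K$ and exceeds its mean by $t$ with probability at most $e^{-t^2/2K}$ [15].
* Every central section of $[-1,1]^N$ has volume at least 1 [16].

An **$n$-lift** replaces each node by $n$ copies and each edge by a perfect matching between the copies. Coefficients and bounds are inherited. A tilde marks lifted objects, $\tilde\imath$ denotes a copy of $i$, and $\iota x$ is the vector with $(\iota x)_{\tilde\imath}=x_i$. Let $\Pi$ be the orthogonal projection onto $E=\ker\xi$. Both $\xi$ and $\xi^T$ commute with copying, so

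$$
\tilde\Pi\iota=\iota\Pi .\tag{7}
$$

We also need a remark on determinants. Let $B$ have $m$ rows, bounded entries and bounded degrees, and fix $\tau>0$. Polynomial approximation of the logarithm expresses $m^{-1}\log\det(BB^T+\tau)$, to any accuracy, through closed walks of bounded length. In a tree such a walk uses each edge an even number of times. So if the fraction of rows near short cycles tends to zero, this quantity changes by $o(1)$ under lifts and under changes of sign of the entries. The average of the determinant over all signs is a sum over matchings [17]. Therefore

$$
\frac1m\log\det(BB^T+\tau)=\frac1m\log\sum_{\text{matchings }\mathfrak m}\tau^{m-|\mathfrak m|}\prod_{e\in\mathfrak m}B_e^2+o(1).\tag{8}
$$

A system is **centred** if $\gamma=0$, $[-1,1]^N\subset D$, and it has a complete matching. Full rank is not required, so lifts of centred systems are centred. A potential $U(x)=\sum_iU_i(x_i)$ is **regular** if, for a fixed $K$, we have $1/K\le U_i''\le K$ and $|U_i(0)|+|U_i'(0)|\le K$. We write $I(U)=\int_{\mathcal P}e^{-U}$, with Lebesgue measure on $E$.

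**Proposition 1.** *For a tree-like sequence of centred systems with regular potentials,*

$$
n^{-1}\log\tilde I(U)=\log I(U)+o(N),
$$

*uniformly in the coefficients, the box, the potential and the lift.*

The rest of this section proves the proposition, and all terms $o(N)$ are uniform in this sense.

### A. The kernel is nearly local

**Lemma 1.** *For each $\epsilon>0$ there is an $r$ such that, for every $g$ and all large $N$, there are a subgraph $G'$ of girth at least $g$ and a matrix $Q$ with the following properties. The matrix $Q$ is a polynomial of degree at most $r$ in diagonal matrices and in matrices supported on the edges of $G'$. It satisfies $\|Q\|\le2$ and $\|\Pi-Q\|_{HS}^2\le\epsilon N$. On every lift, the same polynomial in the lifted matrices satisfies $\|\tilde Q\|\le2$ and $\|\tilde\Pi-\tilde Q\|_{HS}^2\le\epsilon nN$.*

*Proof.* Deleting $k$ equations changes $\Pi$ by a projection of rank at most $k$. We may thus assume that the degrees are at most $\Delta$ and that the girth is as large as we wish.

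Choose a complete matching that maximises $\prod|\xi_i^\mu|$. Linear programming duality gives numbers $\alpha_\mu$ and $\beta_i\ge0$ with $\log|\xi_i^\mu|\le\alpha_\mu+\beta_i$. Equality holds on the matching, and $\beta_i=0$ for unmatched $i$. Divide row $\mu$ by $e^{\alpha_\mu}$ and list the matched columns first. Then

$$
\xi=(B\Lambda,\ F),
$$

where $\Lambda$ is diagonal with entries at least 1, the entries of $B$ and $F$ have modulus at most 1, and $B$ is square with diagonal entries $\pm1$.

Fix a small $\tau$. The matching sum of $B$ is at least 1, so (8) gives $\det(BB^T+\tau)\ge e^{-M}$ for large girth. If $BB^T$ has $k$ eigenvalues in $[0,\tau]$, it follows that $(2\tau)^k(\Delta^2+1)^M\ge e^{-M}$. Thus $k/N$ is small when $\tau$ is small.

Put $R=-\Lambda^{-1}B^T(BB^T+\tau^2)^{-1}F$, and let

$$
\Pi'=\begin{pmatrix}R\\1\end{pmatrix}(1+R^TR)^{-1}\begin{pmatrix}R\\1\end{pmatrix}^T
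$$

be the projection onto its graph. Suppose that $Fv$ lies in the spectral subspace $BB^T>\tau$, which is a condition of codimension at most $k$ on $v$. Replacing $\tau^2$ by 0 in $(Rv,v)$ then gives a vector of $E$, and moves $(Rv,v)$ by at most $\Delta\sqrt\tau\,|v|$. Hence $\operatorname{tr}\Pi\Pi'\ge(N-M-k)(1-\Delta^2\tau)$. Since $\operatorname{tr}\Pi'=N-M$ and $\operatorname{tr}\Pi\le N-M+k$,

$$
\|\Pi-\Pi'\|_{HS}^2\le3k+2\Delta^2\tau N .
$$

We obtain $Q$ by approximating the two inverses in $\Pi'$ with polynomials that depend only on $\Delta,\tau,\epsilon$. A lift has the form $(\tilde B\tilde\Lambda,\tilde F)$, and the same argument applies to it. ∎

### B. Soft bounds

Lemma 1 ignores a small fraction of the directions. These hardly affect the fluctuations, but they can govern the mean. We therefore treat the fluctuations with $Q$ and the mean with (7).

**Lemma 2.** *Let $W=\sum_iW_i(x_i)$, where $W_i'$ is Lipschitz, $1/K\le W_i''\le K$ and $\sum_iW_i'(0)^2\le KN$. Let $\nu=e^{-W}/Z$ be the corresponding probability measure on $E$. Then, with $\mathcal W_2$ the quadratic Wasserstein distance between single-site marginals,*

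$$
\frac1n\sum_{\tilde\imath}\mathcal W_2(\tilde\nu_{\tilde\imath},\nu_i)^2=o(N),\qquad\frac1n\log\tilde Z=\log Z+o(N).
$$

*Proof.* Strong convexity gives $\mathbb E_\nu|x|^2\le CN$. With independent standard Gaussian vectors $\zeta^k$, consider the Langevin chain

$$
X^0=0,\qquad X^{k+1}=X^k-s\Pi\nabla W(X^k)+\sqrt{2s}\,\Pi\zeta^k .
$$

By [18, Theorem 1], for small $s$ the law of $X^k$ is within $\mathcal W_2$-distance $(1-s/K)^k\sqrt{CN}+1.65K^2\sqrt{sN}$ of $\nu$. Given $\eta>0$, fix $s$ and $k$ so that this is at most $\eta\sqrt N$. The same choice works on every lift.

Define a second chain by $Y^0=0$ and

$$
Y^{j+1}=Y^j-s\Pi a^j-sQ\big(\nabla W(Y^j)-a^j\big)+\sqrt{2s}\,Q\zeta^j,\qquad a^j=\mathbb E\nabla W(Y^j).
$$

For $j\le k$, the vector $\nabla W(Y^j)$ is a Lipschitz function of the noise, with a constant depending only on $K,s,k$. Its covariance matrix therefore has bounded operator norm, and

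$$
\mathbb E\big|(\Pi-Q)(\nabla W(Y^j)-a^j)\big|^2\le C_k\|\Pi-Q\|_{HS}^2 .
$$

The same bound holds for $(\Pi-Q)\zeta^j$. Subtracting the two recursions gives $\mathbb E|X^k-Y^k|^2\le C_k'\epsilon N$, and likewise on lifts. We choose $\epsilon$ in Lemma 1 so that $C_k'\epsilon\le\eta^2$.

We claim that $\tilde Y^j_{\tilde\imath}$ and $Y_i^j$ have the same law for $j\le k$. If this holds up to step $j$, then $\tilde a^l=\iota a^l$ for $l\le j$, and $\tilde\Pi\tilde a^l=\iota\Pi a^l$ by (7). Given these deterministic vectors, $Y_i^{j+1}$ depends only on the data and the noise within distance $kr$ of $i$ in $G'$. For large $g$ this ball is a tree, and it lifts isomorphically. The claim follows by induction. As $\eta$ is arbitrary, the first assertion is proved.

For the second, use $W^t=tW+(1-t)\pi|x|^2$. Its partition function at $t=0$ equals 1 in every dimension. The derivative of $\log Z$ in $t$ is a sum of expectations of single-site functions, whose derivatives are bounded by $|W_i'(0)|+C|x_i|$. The first assertion and the Cauchy–Schwarz inequality show that it differs from $n^{-1}\partial_t\log\tilde Z$ by $o(N)$, uniformly in $t$. ∎

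### C. Restoring the hard bounds

A point of $E$ close to the box need not be close to $\mathcal P$. The next lemma shows that a typical point is close, provided that the mean is.

**Lemma 3.** *For each $K$ there is a function $\omega(\epsilon)$, tending to 0 with $\epsilon$, such that the following holds for large $N$. Let $U$ be regular, and let $X$ have a strongly log-concave density on $E$, of modulus $1/K$, with mean $m$. Assume that*

$$
\mathbb E|X|^2\le KN,\qquad\mathbb E\operatorname{dist}(X,D)^2\le\epsilon N,\qquad\operatorname{dist}(m,\mathcal P)^2\le\epsilon N .
$$

*Then there is a set $T\subset E$ with $\Pr(X\in T)\ge2/3$ and $\int_Te^{-U}\le e^{\omega(\epsilon)N}I(U)$.*

*Proof.* Fix large integers $J<J'$. With probability at least $2/3$, the point $x=X$ has three properties:

1. $|x|^2\le8KN$.
2. $\operatorname{dist}(x,D)^2\le8\epsilon N$.
3. For $J\le j\le J'$ and every set $A$ of at most $4KN2^{-j}$ coordinates, the projection of $x-m$ onto the subspace $\Pi\mathbb R^A$ has norm at most $C\sqrt{Nj2^{-j}}$.

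The first two follow from Markov's inequality. For the third, each projection has mean square at most $K|A|$, and we combine Gaussian concentration with a union bound over the $\exp(CNj2^{-j})$ sets.

Let $p$ be the point of $\mathcal P$ nearest to such an $x$, and put $\varrho=|x-p|\le|x|$. The optimality conditions give $x-p=\Pi\sigma$, where $\sigma_ip_i\ge\sigma_it$ for all $t\in D_i$. Taking $t=\pm1$,

$$
|\sigma|_1\le\langle\sigma,p\rangle=\langle x-p,p\rangle\le|x|^2/2\le4KN .
$$

Let $\sigma^{(j)}$ keep the entries of $\sigma$ of modulus at most $2^j$. Then $\sum_j2^{-j}|\sigma^{(j)}|^2\le2|\sigma|_1$. So for some $j\in[J,J']$,

$$
j2^{-j}|\sigma^{(j)}|^2\le8KN/S,\qquad S=\sum_{l=J}^{J'}1/l .
$$

Write $\sigma'=\sigma^{(j)}$ and $\sigma''=\sigma-\sigma'$. The vector $\sigma''$ has at most $4KN2^{-j}$ nonzero entries, and $|\Pi\sigma''|\le\varrho+|\sigma'|$. Let $q\in D$ be nearest to $x$, and let $z\in\mathcal P$ be nearest to $m$. Since $x-z\in E$,

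$$
\begin{aligned}
\varrho^2=\langle\sigma,x-p\rangle&\le\langle\sigma',x-q\rangle+\langle\Pi\sigma'',x-z\rangle\\
&\le|\sigma'|\sqrt{8\epsilon N}+(\varrho+|\sigma'|)\big(\sqrt{\epsilon N}+C\sqrt{Nj2^{-j}}\big)\\
&\le CN\big(2^{J'/2}\sqrt\epsilon+\sqrt{J2^{-J}}+S^{-1/2}\big).
\end{aligned}
$$

The harmonic series diverges. Choosing first $J$, then $J'$ and then $\epsilon$, we get $\varrho\le\eta^2\sqrt N$, where $\eta\to0$ as $\epsilon\to0$. We take

$$
T=\{x\in E:\ |x|^2\le8KN,\ \operatorname{dist}(x,\mathcal P)\le\eta^2\sqrt N\}.
$$

To bound the integral, tile $\mathbb R^N$ by cubes of side $\eta$ centred at $\eta k$, $k\in\mathbb Z^N$. A cube that meets the ball of radius $\eta^2\sqrt N$ in $E$ has $|k|_1\le4\eta^2N$, so there are at most $e^{C\eta N}$ such cubes. Pick a point $v$ of the ball in each. Because $E\cap[-\eta,\eta]^N\subset\eta\mathcal P$, the sets $v+(1+\eta)\mathcal P$ cover $T$. If $x=v+(1+\eta)p'\in T$, then $|U(x)-U(p')|\le C\eta N$. Hence $\int_Te^{-U}\le e^{C\eta N}I(U)$. ∎

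*Proof of Proposition 1.* Fix a large $\beta$. For $y\in E$ put

$$
W^y(x)=U(x)+\beta\operatorname{dist}(x,D)^2-\langle y,x\rangle,\qquad
\Gamma(y)=\log\int_Ee^{-W^y}-\min_{p\in\mathcal P}\langle y,p\rangle .
$$

Restricting the integral to $\mathcal P$ shows that $\log I(U)\le\Gamma(y)$. The function $\Gamma$ is convex and coercive, and we let $y$ be its minimiser. Let $X$ have density proportional to $e^{-W^y}$. The optimality condition says that $m=\mathbb EX$ lies in $\mathcal P$ and minimises $\langle y,\cdot\rangle$ there. Consequently

$$
\Gamma(y)=H(X)-\mathbb EU(X)-\beta\,\mathbb E\operatorname{dist}(X,D)^2 .
$$

We have $\Gamma(y)\ge\log I(U)\ge-CN$, because $\mathcal P$ contains a central section of $[-1,1]^N$. Also $U(x)\ge|x|^2/4K-CN$ and $H(X)\le\mathbb E|X|^2/8K+CN$. Therefore

$$
\mathbb E|X|^2+\beta\,\mathbb E\operatorname{dist}(X,D)^2\le CN,\tag{9}
$$

with $C$ independent of $\beta$. Integration by parts gives $y=\Pi\,\mathbb E\nabla W^0(X)$. Thus $|y|^2\le C_\beta N$, and Lemma 2 applies to $W^y$.

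On a lift we use the field $\iota y$. Averaging over copies maps $\tilde{\mathcal P}$ onto $\mathcal P$, so the minimum of $\langle\iota y,\cdot\rangle$ on $\tilde{\mathcal P}$ is $n\langle y,m\rangle$. By Lemma 2,

$$
n^{-1}\log\tilde I(U)\le n^{-1}\tilde\Gamma(\iota y)=\Gamma(y)+o(N).
$$

Lemma 2 also transfers (9) to the lifted vector $\tilde X$, and it places $\mathbb E\tilde X$ within $o(\sqrt{nN})$ of $\iota m\in\tilde{\mathcal P}$. Hence Lemma 3 applies with $\epsilon=2C/\beta$ and a constant independent of $\beta$. By Chebyshev's inequality, $\langle\iota y,\tilde X\rangle\le n\langle y,m\rangle+o(nN)$ with probability tending to 1. Integrating $e^{-U}\ge e^{-W^{\iota y}}e^{-\langle\iota y,x\rangle}$ over the part of $T$ where this holds, we find

$$
n^{-1}\log\tilde I(U)\ge\Gamma(y)-\omega(2C/\beta)N-o(N).
$$

Both bounds also hold for the trivial lift $n=1$. Letting $\beta\to\infty$ completes the proof. ∎

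## V. Applying the comparison to our problem

A lift is *symmetric* if a group of its automorphisms permutes the copies of each node transitively. Free groups are residually finite, so every graph has symmetric lifts whose degree $n$ and girth tend to infinity. Their volume is computed in appendix A.

**Proposition 2.** *Fix a system and take such a sequence of lifts.*

*(a) If there is a complete matching, then $\ell(\tau)=\lim n^{-1}\log\det(\tilde\xi\tilde\xi^T+\tau)$ exists for $\tau>0$ and decreases to $\log\operatorname{per}_B(\xi\circ\xi)$ as $\tau\downarrow0$.*

*(b) If the system is reduced and centred, and $U$ is regular or zero, then*

$$
\lim\frac1n\log\tilde I(U)=\Phi^*(U)+\frac12\log\operatorname{per}_B(\xi\circ\xi),\qquad
\Phi^*(U)=\sup_b\Big[\Phi(b)-\sum_i\mathbb E_{b_i}U_i\Big].
$$

*The supremum is attained by a log-concave solution of (3) with weights $e^{-U_i}$.*

### A. The volume: proof of Theorem 1

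In natural units the system is centred, and part (a) is Proposition 2(b) with $U=0$. By (2) and (5), in any units in which the system is centred,

$$
\log V-\log V_B-\mathcal L(\xi)=\log|\mathcal P|-\lim n^{-1}\log|\tilde{\mathcal P}| .
$$

It therefore suffices to show that $\mathcal D=\log|\mathcal P|-n^{-1}\log|\tilde{\mathcal P}|$ is $o(N)$, uniformly over symmetric lifts.

Suppose first that the coordinates have uniformly bounded second moments under the uniform measures on $\mathcal P$ and $\tilde{\mathcal P}$. For $U=\lambda|x|^2/2$, Jensen's inequality gives $0\le\log|\mathcal P|-\log I(U)\le C\lambda N$, and similarly on the lift. Proposition 1 and $\lambda\to0$ then give $\mathcal D=o(N)$. This settles the round case, where a shift and a uniform dilation centre the system.

To reach the general case, note that a change of units $x_i=c_ix_i'$ with $\sum_i\log^2c_i=O(N)$ alters $\mathcal D$ by only $o(N)$. Indeed, let $\Pi^t$ be the projection onto the kernel of $\xi\operatorname{diag}(c)^t$. Along this path,

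$$
\frac{d\mathcal D}{dt}=\frac1n\sum_{\tilde\imath}\big(\tilde\Pi^t_{\tilde\imath\tilde\imath}-\Pi^t_{ii}\big)\log c_i .
$$

Lemma 1 is uniform in the coefficients, and $\tilde Q_{\tilde\imath\tilde\imath}=Q_{ii}$ for large $g$. By the Cauchy–Schwarz inequality the derivative is $o(N)$.

It remains to find suitable units. Start from natural units and change signs so that $D_i=[-1,u_i]$ with $u_i\ge1$. The origin is the analytic centre, so $\sum_ix_i=\sum_ix_i/u_i$ on $E$. Hence $\sum_ix_i\le N$ on $\mathcal P$. Let $z$ be the centroid of $\mathcal P$. By symmetry the centroid of $\tilde{\mathcal P}$ is $\iota z'$ for some $z'\in\mathcal P$. Put

$$
c_i=\frac{3+z_i+z_i'}{15},\qquad x_i=\frac{z_i+z_i'}3+c_ix_i' .
$$

Then $c_i\ge1/15$ and $\sum_ic_i\le N/3$, so $\sum_i\log^2c_i=O(N)$. The new origin lies in $\mathcal P$, at distance $5c_i$ from the lower bound and at least $u_i/3\ge c_i$ from the upper one. The new system is thus centred.

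Finally, $1+x_i$ is a nonnegative log-concave random variable, so its second moment is at most twice its squared mean. That mean is at most $15c_i$, both on $\mathcal P$ and on $\tilde{\mathcal P}$. The $x_i'$ therefore have bounded second moments, and the first case applies. ∎

### B. Random coefficients: proof of Theorem 2

We use the following estimate, proved in appendix B.

**Lemma 4.** *Assume the conditions of Theorem 2(i) on the degrees, the coefficients and $|\partial A|$. For each $\eta>0$ there is a $\tau>0$, depending only on $\eta$ and the constants in these conditions, such that with probability tending to 1*

$$
\log\det(\xi\xi^T+\tau)\le\log\det\xi\xi^T+\eta N .\tag{10}
$$

In case (ii), (10) is immediate. In both cases $\ell(\tau)=\log\det(\xi\xi^T+\tau)+o(N)$, by the remark preceding (8). In view of Proposition 2(a), it is enough to show that

$$
\ell(0+)\ge\ell(\tau)-3\eta N
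$$

for some $\tau>0$ independent of $N$.

The condition on $|\partial A|$ is equivalent to the existence of nonnegative edge weights with sum $1+c$ at each equation and at most 1 at each variable. It therefore passes to lifts. Take lifts of growing girth and multiply their entries by independent factors, uniform on $[1,1+\eta]$. Lemma 4 applies to the resulting matrices $\xi'$. With its value of $\tau$, and for any $\tau'>0$, we get with high probability

$$
\log\det(\xi'\xi'^T+\tau')\ge\log\det(\xi'\xi'^T+\tau)-\eta nN .
$$

The matching sums of $\xi'$ exceed those of $\tilde\xi$ by a factor between 1 and $e^{2\eta nN}$. By (8), $\ell(\tau')\ge\ell(\tau)-3\eta N$, and we let $\tau'\to0$. ∎

### C. The marginals: proof of Theorem 3

Existence is part of Proposition 2(b). Take test functions $f_i$ as in the definition of $\mathrm d$, and let $U^t=\lambda|x|^2/2-t\sum_if_i(x_i)$ for $0\le t\le\lambda/2$. These potentials are regular. Propositions 1 and 2 give

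$$
\log\frac{I(U^t)}{I(U^0)}=\Phi^*(U^t)-\Phi^*(U^0)+o(N)\ge t\sum_i\mathbb E_{b_i}f_i+o(N).
$$

The second derivative of $\log I(U^t)$ is the variance of $\sum_if_i$, which is at most $2N/\lambda$. The left side is thus at most $t\sum_i\mathbb E_{P_i}f_i+t^2N/\lambda$. Optimising over the $f_i$ gives $\limsup N^{-1}\sum_i\mathrm d(P_i,b_i)\le t/\lambda$, and $t$ is arbitrary. ∎

## VI. Toy examples

We first record a bound. For any $j\in\partial\mu$, subadditivity of entropy gives $H_\mu\le\sum_{i\in\partial\mu\setminus j}H(b_i)-\log|\xi_j^\mu|$. Summing over a complete matching $\mathfrak m$,

$$
\Phi(b)\le\sum_{i\text{ unmatched}}H(b_i)-\sum_{(\mu,j)\in\mathfrak m}\log|\xi_j^\mu| .\tag{11}
$$

### A. A toy example with an extensive correction

Take variables $x_1,\dots,x_k$, $s_0,\dots,s_k$ and $t_0,\dots,t_k$ in $[-1,1]$, subject to

$$
2s_j=s_{j-1},\quad2t_j=t_{j-1}\quad(1\le j\le k),\qquad x_2-x_1=s_k,\quad x_2-x_3=t_k,\quad x_3=\dots=x_k=x_1 .
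$$

This system is reduced and round. It has $N=3k+2$ variables and a single loop, of length $2k$. Integrating out $s_j,t_j$ for $j\ge1$ gives a factor $4^{-k}$, and the loop leaves $\delta(2^{-k}(s_0-t_0))$. So $V=(4-o(1))2^{-k}$. On the other hand, (11) with $s_0$ and $t_0$ unmatched gives $V_B\le4\cdot4^{-k}$. The uncorrected Bethe volume is too small by a factor of at least $2^{N/3-O(1)}$.

### B. A toy example regarding locality

Place variables in $[-1,1]$ on a complete binary tree with $k$ leaves, and require each inner variable to be the mean of its two children. Now narrow the interval of the root to $[1/2,1]$. By Hoeffding's inequality, the volume is multiplied by at most $e^{-k/8}$. Both systems are round, and they differ in one bound. Thus $N^{-1}\log V$ is not determined by the statistics of finite neighbourhoods. The field $y$ in the proof of Proposition 1 carries the missing information.

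### C. A toy example regarding marginals

Consider $u=x+y$ and $v=x-y$, with $u,v\in[-1,1]$ and $x,y\in[-L,L]$. For $L\ge1$ the true marginals of $x$ and $y$ are triangular on $[-1,1]$. The Bethe entropy is $H_1(y|x)+H_2(x|y)$, where the subscripts refer to the two factors.

Beliefs with the true marginals give at most $2\,\mathbb E\log(2-|x|)$, a constant smaller than $2\log2$. Beliefs uniform on the strips $|x\pm y|\le1$ give $2\log2-O(1/L)$. Here $\Phi$ equals $H(b_x)+H(b_y)$ minus two mutual informations, so it is weakly upper semicontinuous. For a large fixed $L$, all maximisers therefore stay at a positive distance from the true marginals.

Now replace each of the four edges at $x$ and $y$ by a pathway of $k$ equal fluxes with the same bounds. Each new equation adds to $\Phi$ exactly what the new variable subtracts, so the maximisers are unchanged. As $k\to\infty$ the sequence is tree-like, and almost all variables are copies of $x$ or $y$. Hence Theorem 3 fails at $\lambda=0$.

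## VII. Conclusions

For reduced systems on tree-like graphs, the whole extensive error of the Bethe volume is the ratio of a Bethe permanent to a determinant. This holds with hubs, with arbitrary coefficients and for arbitrarily thin polytopes. Through slack variables it covers inequalities as well, however close they are to the boundary of feasibility. The correction can be evaluated on a given network before any message is passed.

Our theorems concern the solution of largest entropy. We have not shown that (3) has no other solution, nor that a particular iteration, such as that of [4], converges to this one. We also give no rate for the term $o(N)$. Finally, it would be useful to know whether $\mathcal L$ is negligible for Poissonian networks with integer coefficients, which Theorem 1 covers but Theorem 2 does not.

## Appendix A: Derivation of the volume of large lifts

We prove Proposition 2. The base system is fixed, and constants may depend on it.

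We use two results on factor graphs with finite alphabets. First, if $\tilde Z$ is the partition function of a uniformly random $n$-lift, then $\limsup n^{-1}\log\mathbb E\tilde Z$ is the maximum of the Bethe functional [10]. Second, if all factors are positive, a maximiser comes from a solution of the cavity equations [19].

The average can be removed as follows. Suppose that $|\log\tilde Z|\le Cn$, and that $n^{-1}\log\tilde Z$ has the same limit along all tree-like sequences of lifts. Then $n^{-1}\log\mathbb E\tilde Z$ has that limit too. Indeed, for $k\le n/2g$, the expected number of families of $k$ disjoint cycles shorter than $g$ is at most $C_g^k/k!$. This is superexponentially small when $k$ is of order $n$. If there is no such family, deleting $O(gk)$ factor nodes destroys all short cycles.

**Step 1: the determinant.** Counting closed walks shows that $\ell(\tau)$ exists and is the same along all tree-like sequences of lifts. By (8) it is also the growth rate of the matching sum, which is a partition function with binary variables. The preceding remarks give

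$$
\ell(\tau)=\max_p\Big[\Psi(p)+\sum_\mu(1-p_\mu)\log\tau\Big],
$$

as in [6]. Part (a) follows by compactness. Since $\ell(0+)$ is finite, $\tilde\xi$ has rank $nM-o(n)$.

**Step 2: softened equations.** Normalise the rows so that $|\xi^\mu|=1$. Let $U$ be regular, with $U_i''\ge\lambda>0$. Replace $\delta$ by the centred Gaussian density $\varphi_\tau$ of variance $\tau$, and define

$$
\tilde Z_\tau=\int_{\tilde D}e^{-U}\prod_{\tilde\mu}\varphi_\tau(h_{\tilde\mu}),\qquad
\Phi_\tau(b)=-\sum_\mu\mathrm{KL}\big(b_\mu\,\|\,\varphi_\tau(h_\mu)dx\big)-\sum_i\big[(d_i-1)H(b_i)+\mathbb E_{b_i}U_i\big].
$$

Here KL is relative entropy, and the $b_\mu$ now have densities.

The product $\tilde Z_\tau\det(\tilde\xi\tilde\xi^T+\tau)^{1/2}$ is an integral $\tilde I$ for the centred system $\xi x=\sqrt\tau\,u$. The new variables $u_\mu$ have standard Gaussian weights and bounds wide enough to be inactive. Any two lifts have a common lift. Proposition 1 therefore shows that $n^{-1}\log\tilde Z_\tau$ has a single limit $F_\tau$ along all tree-like sequences.

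Approximate the $U_i$ and the $\log\varphi_\tau(h_\mu)$ uniformly by step functions on a grid, which gives a model with finite alphabets. The entropic part of $\Phi_\tau$ is $\sum_iH(b_i)-\sum_\mu\mathrm{KL}(b_\mu\|\otimes_ib_i)$, and averaging over grid cells does not decrease it. Refining the grid, we conclude that $F_\tau=\sup\Phi_\tau$. The messages of the discrete maximisers are uniformly close to averages of translates of $\varphi_\tau(\xi_i^\mu x_i)$. A subsequence thus converges uniformly to a positive solution of the softened cavity equations, whose beliefs maximise $\Phi_\tau$.

This solution can be taken log-concave. For a large constant $L$, consider the families of functions $\log m_\mu^{(i)}$ that are concave, $L$-Lipschitz and zero at the origin. They form a compact convex set, which the normalised cavity map preserves by Prékopa's theorem. Schauder's theorem gives a log-concave solution. It remains to see that any two solutions have the same beliefs, for which we use the coupling of Funaki and Spohn [20].

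We may assume that the graph is connected. A solution defines a Gibbs measure on the universal cover, invariant under deck transformations. Consider Langevin dynamics on that tree, with each coordinate reflected at the ends of its interval. The drift is Lipschitz and of finite range. The dynamics is therefore well defined, and it is the limit of finite-volume dynamics with frozen exterior. In particular it preserves every Gibbs measure.

Start $X$ and $Y$ from independent samples of the two measures and drive them with the same noise. Their joint law remains invariant. Let $e(t)=\sum_i\mathbb E(X_i-Y_i)^2$, with one copy of each base variable in the sum. Reflection can only decrease $e$. By invariance, the interaction terms in $e'$ can be regrouped by factors, and each group is nonpositive because $h_\mu^2$ is convex. Hence $e'\le-2\lambda e$. Both processes are stationary, so the two measures coincide.

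**Step 3: from softened to exact equations.** Take symmetric lifts. For $v\in\tilde E^\perp$, let $\psi(v)$ be the integral of $e^{-U}$ over $(\tilde E+v)\cap\tilde D$, so that $\psi(0)=\tilde I(U)$. If $|v|_\infty\le\eta\le1/2$, this section contains $(1-\eta)\tilde{\mathcal P}+v$. Therefore

$$
\psi(v)\ge e^{-C\eta n}\psi(0).\tag{A1}
$$

By Prékopa's theorem, $\log\psi(v)+\lambda|v|^2/2$ is concave. By symmetry it has a supergradient at 0 of the form $\iota a$, with $a\in E^\perp$. Applying (A1) in the direction $-\iota a$ shows that $|a|\le C$. Thus

$$
\psi(v)\le\psi(0)\exp\big(\langle\iota a,v\rangle-\lambda|v|^2/2\big).\tag{A2}
$$

We insert these bounds in $\tilde Z_\tau=\int_{\tilde E^\perp}\psi(v)\prod\varphi_\tau(h_{\tilde\mu}(v))\,dv$. Since $\tilde\xi$ has rank $nM-o(n)$, for every $\kappa>0$

$$
\int_{\tilde E^\perp}e^{-\kappa|v|^2/2}\prod\varphi_\tau(h_{\tilde\mu}(v))\,dv=e^{-n\ell(\kappa\tau)/2+o(n)} .
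$$

For the upper bound take $\kappa=\lambda$. The linear term in (A2) contributes at most $e^{C\tau n}$, because $\tilde\xi^T\tilde\xi$ acts on $\iota E^\perp$ as the fixed positive operator $\xi^T\xi$ acts on $E^\perp$. For the lower bound take $\kappa=\eta^{-4}$. The coordinates of the corresponding Gaussian vector have variance at most $\eta^4$. By Šidák's inequality [21], the probability of $|v|_\infty\le\eta$ is at least the product of the single-coordinate probabilities, hence at least $(1-\eta^2)^{nN}$. We obtain

$$
F_\tau+\tfrac12\ell(\lambda\tau)-C\tau-o(1)\le\tfrac1n\log\tilde I(U)\le F_\tau+\tfrac12\ell(\tau/\eta^4)+C\eta+o(1).
$$

Let $n\to\infty$, then $\tau\to0$, then $\eta\to0$. The middle term is bounded, so $F_0=\lim_{\tau\to0}F_\tau$ exists and is finite, and

$$
\lim n^{-1}\log\tilde I(U)=F_0+\tfrac12\ell(0+).
$$

**Step 4: identification of $F_0$.** Given beliefs for the exact equations, shrink them by a factor $1-\eta$. This changes $\Phi-\sum_i\mathbb EU_i$ by $O(\eta)$. Then add to each coordinate an independent Gaussian $\zeta_i$ of variance $\tau$, conditioned on $|\zeta_i|\le\eta$. The resulting family is consistent.

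Condition on the component of the noise normal to the hyperplane. The chain rule shows that the term of $\Phi_\tau$ belonging to $\mu$ is at least $H_\mu-\mathrm{KL}(h_\mu(\zeta)\|\varphi_\tau)$, and this relative entropy vanishes as $\tau\to0$. The entropies $H(b_i)$ converge, because noise does not decrease them and entropy is upper semicontinuous. Hence $F_0\ge\Phi^*(U)$.

Conversely, let $b^\tau$ be the log-concave maximisers of step 2. The bound (11) holds with $\varphi_\tau$ in place of $\delta$. Each variable is avoided by some complete matching, so every $H(b_i^\tau)$ is bounded below. Along a subsequence, $b_i^\tau$ thus converges to a log-concave density $b_i$, together with its entropy. The convergence is locally uniform inside the support. We may also assume that $b_\mu^\tau$ converges weakly to a log-concave measure $b_\mu$. Relative entropy is jointly lower semicontinuous, and $\varphi_\tau(h_\mu)dx\to\delta(h_\mu)dx$. It follows that $\Phi(b)-\sum_i\mathbb E_{b_i}U_i\ge F_0$. So $F_0=\Phi^*(U)$, and $b$ is a maximiser.

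**Step 5: convergence of the messages.** Let $z_i$ be the mean of $b_i$, and let $a_{\mu i}$ be the slope at $z_i$ of the softened log-message $\log m_\mu^{(i)}$. Near $z_i$ the slope of $\log b_i^\tau$ is bounded, and it is a sum of nonincreasing terms. Hence $\sum_\mu a_{\mu i}=O(1)$, and the slope of each log-message stays within $O(1)$ of $a_{\mu i}$ there. In a fixed neighbourhood of $z_{\partial\mu}$ we therefore have

$$
b_\mu^\tau\propto\varphi_\tau(h_\mu)\exp\Big(-\sum_{i\in\partial\mu}a_{\mu i}x_i+O(1)\Big).
$$

Suppose that the component of $(a_{\mu i})_i$ orthogonal to $\xi^\mu$ were unbounded. Comparing a small ball around $z_{\partial\mu}$ with a translate parallel to the hyperplane, we would find that its mass tends to zero along a subsequence. This is impossible, because the support of $b_\mu$ is convex and so contains its mean. Thus $a_{\mu i}=\theta_\mu\xi_i^\mu+O(1)$ for some numbers $\theta_\mu$, and $\xi^T\theta=O(1)$. Since $\xi$ has rank $M$, all the slopes are bounded.

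Normalise the messages by $m_\mu^{(i)}(z_i)=1$. By log-concavity they are bounded above on $D_i$ and bounded below near $z_i$. Along a subsequence, the messages and the cavity marginals converge to log-concave functions, boundedly, and locally uniformly away from the ends of the supports. The convolutions in (3) then converge in $L^1$. Their limits are positive near $z_i$, because $h_\mu(z)=0$. The limit therefore solves (3), and dominated convergence identifies its beliefs with $b$.

Finally, let $U=0$. The box is bounded, so the potentials $\lambda|x|^2/2$ change both sides of the formula in (b) by $O(\lambda)$, and the formula follows. Choose $\lambda_k\to0$ and $\tau_k\to0$ so that the softened maxima tend to $\Phi^*(0)$. The compactness arguments of steps 4 and 5 apply to this sequence and give the required solution. ∎

## Appendix B: Small singular values for random coefficients

We prove Lemma 4. Estimates with the same purpose, for denser matrices, appear in [22].

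Choose $a<1$ and $\kappa>0$ with $a(1+c)=1+2\kappa$. Let $k\in\mathbb Z^M$ have support $A$. For $i\in\partial A$, the bound on the densities gives

$$
\mathbb E\big(1+|(\xi^Tk)_i|\big)^{-a}\le C\Big(\max_{\mu\in\partial i}|k_\mu|\Big)^{-a}.
$$

The condition on $|\partial A|$, applied to the level sets of $|k|$, gives $\prod_{i\in\partial A}\max_{\mu\in\partial i}|k_\mu|\ge\prod_{\mu\in A}|k_\mu|^{1+c}$. The columns are independent and the degrees are bounded. So for $0<\theta\le1$,

$$
\mathbb E\sum_k\theta^{|A|}\prod_{\mu\in A}|k_\mu|^\kappa\prod_i\big(1+|(\xi^Tk)_i|\big)^{-a}\le\Big(1+C\theta\sum_{j\ne0}|j|^{-1-\kappa}\Big)^M\le e^{C'\theta N}.
$$

By Markov's inequality, with probability at least $1-e^{-\theta N}$, every $k$ satisfies

$$
\sum_{\mu\in A}\log|k_\mu|\le C\Big[|A|\log\frac1\theta+\theta N+\sum_i\log\big(1+|(\xi^Tk)_i|\big)\Big].
$$

Let $y\in\mathbb R^M$ satisfy $|\xi^Ty|^2\le N$, and let $k$ be $y/L$ rounded towards zero, where $L\ge1$. Then $A=\{\mu:|y_\mu|\ge L\}$. The entry $(\xi^Tk)_i$ vanishes outside $\partial A$, and it has modulus at most $C+|(\xi^Ty)_i|/L$ on $\partial A$. Therefore

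$$
S_y(L)\equiv\sum_\mu\log_+\frac{|y_\mu|}L\le C\Big[|A|\log\frac e\theta+\theta N+\frac NL\Big].
$$

The case $\theta=L=1$ gives $S_y(1)\le CN$, and hence $|A|\le CN/\log L$ for $L>1$. Choose $\theta$ small and then $L$ large. With probability tending to 1, we get $S_y(L)\le\eta N/24$ for all such $y$ at once.

The matrix $\xi$ has a complete matching, so it has rank $M$ almost surely. Put $G=(\xi\xi^T)^{-1}$ and $y=G^{1/2}\varepsilon$, with independent uniform signs $\varepsilon_\mu$. Then $|\xi^Ty|^2=M\le N$. By the Paley–Zygmund inequality, $y_\mu^2\ge G_{\mu\mu}/4$ with probability at least $3/16$. Averaging $S_y(L)$ over the signs gives

$$
\sum_\mu\log_+\frac{G_{\mu\mu}}{4L^2}\le\frac{\eta N}2 .
$$

Hadamard's inequality now yields

$$
\log\det(1+\tau G)\le\sum_\mu\log(1+\tau G_{\mu\mu})\le4\tau L^2N+\frac{\eta N}2 ,
$$

which is (10) for $\tau=\eta/8L^2$. ∎
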